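# Consumption, Investment, and Healthcare when Aging Can Be Arrested

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the consumption, investment, and healthcare problem of Guasoni and Huang (2019) for every risk aversion $\gamma\neq1$ and all discount and interest rates. The efficacy of healthcare is any increasing, strictly concave, differentiable function whose slope vanishes at infinity. The earlier solution requires $\gamma<1$, a positive Merton consumption rate, and healthcare too weak for arresting aging to be optimal. We replace these restrictions by an explicit condition that is necessary and sufficient for a finite value. Under it, we find the value function and the unique optimal policy. Optimal mortality grows exponentially if $(1-\gamma)/\gamma$ exceeds the marginal efficacy of the spending that arrests aging, and it converges to an explicit plateau if $(1-\gamma)/\gamma$ is smaller. At the threshold it grows linearly, under nondegeneracy conditions. The value function and optimal policy extend to Epstein–Zin preferences with elasticity of intertemporal substitution $\psi>1$ and $\gamma\ge1/\psi$, when utility is defined through least supersolutions.

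## 1 Introduction

A household that pays for healthcare chooses, in part, how fast it ages. If enough spending can stop mortality from rising, the exponential law of Gompertz (1825) becomes an outcome that the household may accept or reject. This paper determines when it is accepted, and what replaces it otherwise.

The setting is that of Guasoni and Huang (2019). Mortality grows at the natural rate $\beta$, spending at a rate $h$ relative to wealth lowers this rate by $g(h)$, and each death destroys a share of wealth. Their main result, Theorem 3.1, solves the problem under three restrictions:
$$
\gamma<1,\qquad \bar c>0,\qquad g\Big((g')^{-1}\Big(\frac{1-\gamma}{\gamma}\Big)\Big)<\beta. \tag{1.1}
$$
Here $\bar c$ is the Merton consumption rate in the absence of mortality. Aurand and Huang (2021) extend the model to Epstein–Zin preferences. They reach the same differential equation and rely on the same construction of its solution, so their result carries the analogues of (1.1).

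We remove all three restrictions. Theorem 3.1 gives the exact condition for a finite value, along with the value function and the unique optimal policy. In particular, the problem can be well posed for $\gamma>1$, although it is ill posed in that range without healthcare. Theorem 3.2 shows that the last inequality in (1.1) marks a change of regime: when it is strictly reversed, optimal mortality converges to a finite level. Theorem 3.3 identifies when consumption is strictly concave in mortality, and gives conditions under which healthcare rises with mortality. Theorem 4.1 treats recursive utility.

Mathematically, the new cases require a different construction. Guasoni and Huang apply Perron's method within a class of concave functions, but the solution is never concave when there is a plateau. The equation is also singular at the plateau, and it can have a second increasing solution that is not the value function. We construct the solution outward from the singular point, one branch on each side. Verification rests on a pathwise inequality for a deterministic problem, combined with the duality argument of Karatzas, Lehoczky, and Shreve (1987) and Cox and Huang (1989). In the time-additive problem, it imposes no transversality condition on competing policies.

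Economically, the model descends from the work of Yaari (1965) on uncertain lifetimes and of Grossman (1972) on health investment. Ferrari and Zhu (2022) study the timing of an irreversible health investment. The closest antecedent of the plateau is Dragone and Strulik (2020), who find a steady state of constant health in a different model, based on the accumulation of health deficits. Here a single inequality between preferences and efficacy separates such a steady state from Gompertz growth.

Section 2 describes the model, and Section 3 states the main results. Section 4 covers recursive utility, Section 5 gives a numerical illustration, and Section 6 concludes. The proofs are in the appendices.

## 2 The Model

### 2.1 Healthcare and Mortality

Fix $\beta>0$. If the household spends on healthcare at the rate $h_t\ge0$ per unit of wealth, its mortality follows
$$
dM_t=(\beta-g(h_t))M_t\,dt,\qquad M_0=m>0. \tag{2.1}
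$$
The following assumption holds throughout. It is weaker than Assumption 3.1 of Guasoni and Huang (2019).

**Assumption 2.1.** The efficacy $g:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, strictly concave, and differentiable on $(0,\infty)$, with $g(0)=0$ and $g'(\infty)=0$.

### 2.2 Problem Formulation

Fix $\delta,r,\mu\in\mathbb R$, $\sigma>0$, $\zeta\in(0,1)$, and $0<\gamma\ne1$. A *policy* consists of the following objects, on a filtered probability space with the usual conditions and trivial $\mathcal F_0$:

- a Brownian motion $W$;
- progressively measurable processes $c\ge0$, $h\ge0$, and $\pi$, with $\int_0^t(c_s+h_s+\pi_s^2)ds<\infty$ for all $t$;
- a process $N$ counting deaths, such that $N_t-\int_0^tM_s\,ds$ is a martingale.

Note that $0<M_t\le me^{\beta t}$. The household consumes at the rate $c_t$ per unit of wealth, holds the fraction $\pi_t$ in a risky asset, and keeps the fraction $\zeta$ of wealth at each death:
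$$
\frac{d\Xi_t}{\Xi_{t-}}=(r+\mu\pi_t-c_t-h_t)\,dt+\sigma\pi_t\,dW_t-(1-\zeta)\,dN_t,\qquad \Xi_0=x>0 .
$$
With $U(x)=x^{1-\gamma}/(1-\gamma)$, the value function is
$$
V(x,m)=\sup J,\qquad J=\mathbb E\int_0^\infty e^{-\delta t}U(c_t\Xi_t)\,dt,
$$
where the supremum is over all policies. These include the policies of Guasoni and Huang. The optimal policy below is deterministic, so it also lies in their class. The case $\mu=0$ gives their model without a risky asset.

### 2.3 Definitions and Notation

Set
$$
\kappa=\frac{1-\gamma}{\gamma},\quad \alpha=\frac{1-\zeta^{1-\gamma}}{1-\gamma}>0,\quad \tilde r=r+\frac{\mu^2}{2\gamma\sigma^2},\quad \bar c=\frac\delta\gamma-\kappa\tilde r,\quad c_0(m)=\bar c+\kappa\alpha m .
$$
Let $h_\circ$ be the spending that arrests aging, defined by $g(h_\circ)=\beta$. If there is no such value, set $h_\circ=\infty$. Define
$$
\lambda_\circ=1/g'(h_\circ)\in(0,\infty],\qquad \rho=\bar c+\kappa h_\circ\in[-\infty,\infty].
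$$
For $\lambda\ge0$, interpreted as a shadow price of mortality growth, let
$$
\phi(\lambda)=\min_{h\ge0}\{h+\lambda(\beta-g(h))\}.
$$
The minimizer $H(\lambda)$ is unique, continuous, and nondecreasing. It equals $(g')^{-1}(1/\lambda)$ if $1/\lambda<g'(0+)$, and zero otherwise. Thus $\phi$ is concave and $C^1$, with $\phi(0)=0$ and $\phi'=\beta-g\circ H$. It follows that
$$
\phi'>0\text{ on }[0,\lambda_\circ),\qquad \phi'<0\text{ on }(\lambda_\circ,\infty),\qquad \sup\phi=h_\circ. \tag{2.2}
$$
When $h_\circ=\infty$, the last equality holds because $\phi(\lambda)\ge H(\lambda)\to\infty$. For $\kappa>0$, we also write
$$
h_\infty=H(1/\kappa),\qquad \beta_g=\kappa\phi(1/\kappa).
$$

## 3 Main Results

### 3.1 Well-Posedness and Optimal Policies

The condition that replaces (1.1) is
$$
\rho>0,\qquad\text{or}\qquad \rho=0\ \text{ and }\ \kappa\ge g'(h_\circ). \tag{3.1}
$$
The reduced Hamilton–Jacobi–Bellman equation of Guasoni and Huang, divided by $u$, reads
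$$
u(m)=c_0(m)+\kappa\phi(\lambda_u(m)),\qquad \lambda_u(m)=\frac{mu'(m)}{\kappa u(m)}. \tag{3.2}
$$
A *solution* is a positive $u\in C^1((0,\infty))$ with $\lambda_u\ge0$ that satisfies (3.2). We select among solutions by requiring that healthcare not reverse aging when mortality is very low:
$$
\lambda_u(m)\le\lambda_\circ\quad\text{for all sufficiently small }m. \tag{3.3}
$$

**Theorem 3.1.**

(i) *If (3.1) fails, then $V\equiv+\infty$ for $\gamma<1$ and $V\equiv-\infty$ for $\gamma>1$.*

(ii) *If (3.1) holds, then (3.2) has exactly one solution $u^*$ that satisfies (3.3), and*
$$
V(x,m)=\frac{x^{1-\gamma}}{1-\gamma}\,u^*(m)^{-\gamma}.
$$
*Write $\lambda^*=\lambda_{u^*}$. The optimal policy is unique up to $dt\otimes d\mathbb P$-null sets, and is given by*
$$
\hat c_t=u^*(\hat M_t),\qquad \hat h_t=H(\lambda^*(\hat M_t)),\qquad \hat\pi=\frac{\mu}{\gamma\sigma^2}, \tag{3.4}
$$
*where $\hat M$ is the unique solution of $d\hat M_t=\phi'(\lambda^*(\hat M_t))\hat M_t\,dt$ with $\hat M_0=m$.*

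(iii) *If $\rho>0$ and $\kappa\ge g'(h_\circ)$, then every solution of (3.2) satisfies (3.3).*

*Proof.* See Section B.2. ∎

The restrictions (1.1) imply $\rho>0$ and $\kappa>g'(h_\circ)$, so this result contains the earlier characterization. For $\gamma<1$, the rate $\bar c$ may be negative, because aging prevents the household from deferring consumption at no cost. For $\gamma>1$, the value is finite exactly when aging can be arrested at a cost $h_\circ<\gamma\bar c/(\gamma-1)$.

Condition (3.3) cannot be dropped in general. Suppose that $h_\circ<\infty$ and that $\kappa>0$ is small enough for $\beta_g<0$. If $\bar c=-\beta_g$, then $u(m)=\kappa\alpha m$ is an increasing, concave solution of (3.2). It is not $u^*$, because $\lambda_u=1/\kappa>\lambda_\circ$.

### 3.2 Endogenous Mortality

Under (3.1), we call the regime *Gompertz*, *critical*, or *plateau* according as $\kappa$ is greater than, equal to, or less than $g'(h_\circ)$. In the plateau regime, $h_\circ<\infty$ and $\rho>0$. Every well-posed problem with $\gamma>1$ is in this regime.

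**Theorem 3.2.** *Assume (3.1).*

(i) *In the Gompertz regime, $\hat h_t\to h_\infty$ and $t^{-1}\log\hat M_t\to\beta-g(h_\infty)>0$. If $h_\infty>0$ and $g''(h_\infty)$ exists and is negative, then $e^{-(\beta-g(h_\infty))t}\hat M_t$ has a finite, positive limit.*

(ii) *In the critical regime, $\hat M$ is constant if $\rho=0$. If $\rho>0$, then $\hat M_t\uparrow\infty$ and $\hat h_t\to h_\circ$. If in addition $g''(h_\circ)$ exists and is negative, then*
$$
\lim_{t\to\infty}\frac{\hat M_t}{t}=\frac{\kappa\rho}{\alpha|g''(h_\circ)|}.
$$

(iii) *In the plateau regime, for every initial mortality, $\hat M_t$ converges monotonically to*
$$
m^*=\frac{\rho}{\alpha\,(g'(h_\circ)-\kappa)},
$$
*while $\hat h_t\to h_\circ$ and $\hat c_t\to\rho+\kappa\alpha m^*$.*

*Proof.* See Section A.2. ∎

In the plateau regime, a household with $m<m^*$ ages, and one with $m>m^*$ pays to reverse its aging. Neither drives mortality to zero, although both could.

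### 3.3 Consumption and Healthcare

**Theorem 3.3.** *Assume (3.1).*

(i) *The function $u^*$ is strictly increasing if $\kappa>0$ and strictly decreasing if $\kappa<0$. If $\kappa>0$, then $\kappa\lambda^*(m)\to1$ and $u^*(m)-c_0(m)\to\beta_g$ as $m\to\infty$.*

(ii) *If $\kappa<0$, or if $\kappa>0$ and $\bar c+\beta_g>0$, then $\lambda^*$ is strictly increasing. Outside the plateau regime, $\lambda^*$ is constant if $\bar c+\beta_g=0$ and strictly decreasing if $\bar c+\beta_g<0$.*

(iii) *The function $u^*$ is strictly concave if and only if $\kappa\ge g'(h_\circ)$ and $\bar c+\beta_g>0$. In the plateau regime it is not concave.*

*Proof.* See Section A.3. ∎

Under (1.1), part (ii) proves that healthcare rises with age, a property that Guasoni and Huang discuss and illustrate numerically. Part (iii) shows that, for $\gamma<1$ and $\bar c>0$, their conclusion of strict concavity extends to equality in the last condition of (1.1), and no further.

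## 4 Recursive Utility

Let $\psi>1$ and $1/\psi\le\gamma\ne1$, and set $p=1-1/\psi$ and $\theta=(1-\gamma)/p$. When $\gamma>1$, we consider only policies with $\mathbb E\sup_{s\le t}\Xi_s^{1-\gamma}<\infty$ for all $t$.

A *supersolution* for a policy is an integrable, adapted, càdlàg process $Y$ with $(1-\gamma)Y>0$ such that
$$
Y_t+\int_0^te^{-\delta s}\,\frac{(c_s\Xi_s)^p}{p}\,\big((1-\gamma)Y_s\big)^{1-1/\theta}\,ds \tag{4.1}
$$
is a supermartingale. The *recursive utility* of the policy is the infimum of $Y_0$ over all supersolutions, or $\sup U$ if there are none. For $\theta=1$, it equals $J$.

Selection by least supersolutions follows Herdegen, Hobson, and Jerome (2023), who treat $\theta\in(0,1)$. For $\theta<0$, the choice among solutions of the infinite-horizon recursion is a matter of convention, and we keep the same rule.

**Theorem 4.1.** *Redefine $\kappa=\psi-1$ and $\bar c=\psi\delta-\kappa\tilde r$, and adjust the quantities that depend on them, leaving $\alpha$ and $\tilde r$ unchanged. If (3.1) fails, the supremum of recursive utility is $\sup U$. If (3.1) holds, the supremum is*
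$$
\frac{x^{1-\gamma}}{1-\gamma}\,u^*(m)^{-\theta/\psi}.
$$
*It is attained by (3.4), and Theorems 3.2 and 3.3 remain valid.*

*Proof.* See Section B.3. ∎

Where the result of Aurand and Huang (2021) applies, this gives their value function, up to normalization, and their policy. They select the utility process through growth conditions instead, so Theorem 4.1 makes no claim about their class of strategies.

## 5 Calibration and Implications

For $g(h)=Ah^q/q$, we have $h_\circ=(q\beta/A)^{1/q}$ and $g'(h_\circ)=q\beta/h_\circ$. Guasoni and Huang use $r=\delta=1\%$, $\mu=0$, $\beta=7.7\%$, $\zeta=0.5$, $A=0.1$, and $q=0.46$. These values give $h_\circ\approx10.5\%$ and $g'(h_\circ)\approx0.338$. With thresholds rounded, the time-additive model behaves as follows.

| Risk aversion | Outcome | Covered by (1.1) |
|---|---|---|
| $\gamma<0.747$ | Gompertz growth | yes |
| $0.747<\gamma<1$ | plateau | no |
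| $1<\gamma<1.106$ | plateau | no |
| $\gamma>1.106$ | $V=-\infty$ | no |

The plateau $m^*$ is about $0.63$ for $\gamma=0.8$, $0.14$ for $\gamma=0.9$, and $0.018$ for $\gamma=1.05$. Since $A$ and $q$ were fitted with $\gamma=0.67$, these numbers are illustrations rather than estimates. They show that a modest change in preferences is enough to leave the Gompertz regime.

## 6 Conclusion

The spending $h_\circ$ that arrests aging organizes the solution. The sign of $\bar c+\kappa h_\circ$ decides whether the problem is well posed, apart from a boundary case settled by (3.1). The comparison of $g'(h_\circ)$ with $\kappa$ decides whether optimal mortality follows Gompertz' law or levels off. Logarithmic utility and general recursive preferences with $\psi<1$ are not treated here.

## Appendix A. Proofs of Main Results

This appendix and Section B.1 use only $\kappa\ne0$, $\alpha>0$, and $\bar c\in\mathbb R$, and not how these constants depend on $\gamma$. Put
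$$
k(\lambda)=\bar c+\kappa\phi(\lambda),\qquad G(m,\lambda)=\lambda k(\lambda)+\alpha m(\kappa\lambda-1).
$$
For $\kappa>0$, put also $k_\infty=k(1/\kappa)=\bar c+\beta_g$.

Suppose that $\lambda(\cdot)\ge0$ is continuous and that $y=\phi(\lambda)$ is $C^1$. Let $u=c_0+\kappa y=\kappa\alpha m+k(\lambda)$. Then $G(m,\lambda)=\lambda u-\alpha m$, and hence
$$
my'=G(m,\lambda)\quad\Longleftrightarrow\quad mu'=\kappa\lambda u. \tag{A.1}
$$
The second equation is linear in $u$. If it holds on an interval and $u$ is positive at one point, then $u$ is positive throughout and solves (3.2) there, with $\lambda_u=\lambda$.

### A.1 Construction of the Solution

**Lemma A.1.** *Under (3.1), there is a solution $u$ of (3.2) such that $\lambda=\lambda_u$ is positive and has the following properties.*

(a) *Outside the plateau regime, $u=\kappa\alpha m$ if $k_\infty=0$. If $k_\infty\ne0$, then $\lambda$ is bounded, $\lambda<\lambda_\circ$, and $1-\kappa\lambda$ has the sign of $k_\infty$.*

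(b) *In the plateau regime, $\lambda_\circ-\lambda(m)$ has the sign of $m^*-m$.*

*In particular, $u$ satisfies (3.3).*

*Proof.* (a) Here $\kappa>0$ and $1/\kappa\le\lambda_\circ$. If $k_\infty=0$, then $u=\kappa\alpha m$ is a solution by inspection. Assume that $k_\infty\ne0$.

By (2.2), $k$ is strictly increasing on $[0,\lambda_\circ)$, with supremum $\rho\ge0$. Hence $\lambda_1=\min\{\lambda\ge0:k(\lambda)\ge0\}$ is finite, with $\lambda_1\le\lambda_\circ$ and $\lambda_1k(\lambda_1)=0$. Moreover, $1/\kappa-\lambda_1$ has the sign of $k_\infty$. Let $\underline\lambda<\overline\lambda$ be the numbers $\lambda_1$ and $1/\kappa$ in increasing order. Since $G(m,\lambda_1)=\alpha m(\kappa\lambda_1-1)$ and $G(m,1/\kappa)=k_\infty/\kappa$,
$$
G(m,\underline\lambda)<0<G(m,\overline\lambda)\qquad\text{for all }m>0. \tag{A.2}
$$

Let $\Lambda$ be the inverse of $\phi|_{[\underline\lambda,\overline\lambda]}$, extended continuously to $\mathbb R$ by constants. Consider the equation $my'=G(m,\Lambda(y))$. By (A.2), a solution that is not in $\mathcal I=(\phi(\underline\lambda),\phi(\overline\lambda))$ at some point moves strictly away from $\mathcal I$ as $m$ increases.

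For each $n$, Peano's theorem gives a solution $y_n$ on $(0,n]$ with $y_n(n)\in\mathcal I$. It therefore takes all its values in $\mathcal I$. The derivatives $y_n'$ are locally uniformly bounded, so a subsequence converges to a solution $y$ on $(0,\infty)$ with values in $\overline{\mathcal I}$. By (A.2) again, its values lie in $\mathcal I$. The function $u=c_0+\kappa y$ is positive for large $m$, and (A.1) gives the claim.

(b) Here $\kappa\lambda_\circ<1$, and
$$
G(m,\lambda_\circ)=\alpha(1-\kappa\lambda_\circ)(m^*-m). \tag{A.3}
$$
We solve on each side of $m^*$, starting from $y(m^*)=h_\circ$. This initial value gives $u(m^*)=\rho+\kappa\alpha m^*=\rho/(1-\kappa\lambda_\circ)>0$.

On the left, let $\Lambda_-$ be the inverse of $\phi|_{[0,\lambda_\circ]}$, extended by constants. Peano's theorem gives a solution of $my'=G(m,\Lambda_-(y))$ on $(0,m^*]$. For $m<m^*$, we have $y'>0$ wherever $y\ge h_\circ$, by (A.3), and $y'=-\alpha$ wherever $y\le0$. Either event is incompatible with $y(m^*)=h_\circ$. Thus $0<y<h_\circ$ on $(0,m^*)$.

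On the right, concavity and (2.2) give $\phi(\infty)=-\infty$. Let $\Lambda_+$ be the inverse of $\phi|_{[\lambda_\circ,\infty)}$, extended by $\lambda_\circ$ on $[h_\circ,\infty)$. Take a maximal solution of $my'=G(m,\Lambda_+(y))$ to the right of $m^*$. For $m>m^*$, (A.3) gives $y'<0$ wherever $y\ge h_\circ$, so $y<h_\circ$. By (A.1), $u>0$, and therefore $y'=\lambda u/m-\alpha>-\alpha$. Thus $y$ is bounded on bounded intervals, and the solution is global.

Set $\lambda=\Lambda_-(y)$ on the left and $\lambda=\Lambda_+(y)$ on the right. This function is continuous at $m^*$, so $y$ is $C^1$ there, and (A.1) completes the proof. ∎

Lemma B.1, which is independent of the rest of this appendix, shows that at most one solution satisfies (3.3). Hence the solution just constructed is $u^*$. In Sections A.2 and A.3 we write $u$, $\lambda$, and $y$ for $u^*$, $\lambda^*$, and $\phi(\lambda^*)$.

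The drift $m\phi'(\lambda(m))$ is continuous. It is identically zero, or everywhere positive, or of the sign of $m^*-m$. Separation of variables, together with the fact that no path can leave $m^*$, shows that $\hat M$ is unique.

Wherever $\lambda\ne\lambda_\circ$, the local inverse of $\phi$ is $C^1$. At such points $\lambda$ is $C^1$, while $y$ and $u$ are $C^2$.

### A.2 Endogenous Mortality

*Proof of Theorem 3.2.* Part (iii) follows from the sign of the drift and Lemma A.1(b).

Outside the plateau regime, if $k_\infty=0$, then $\lambda\equiv1/\kappa$ and $\hat M_t=me^{(\beta-g(h_\infty))t}$. This includes the critical regime with $\rho=0$, because $k_\infty=\rho$ in that regime.

Now let $k_\infty\ne0$. The drift is positive, so $\hat M_t\uparrow\infty$. Put $\lambda_t=\lambda(\hat M_t)$, $u_t=u(\hat M_t)$, and $w_t=1-\kappa\lambda_t$. By (A.1), $\dot\lambda_t=\lambda_tu_t-\alpha\hat M_t$. Hence
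$$
\dot w_t=u_tw_t-k(\lambda_t),\qquad \dot u_t=\kappa\lambda_t\phi'(\lambda_t)u_t\in[0,Cu_t]
$$
for some constant $C$. Since $w$ is bounded and $u_t\uparrow\infty$,
$$
u_tw_t=u_t\int_t^\infty k(\lambda_s)e^{-\int_t^su}\,ds=\int_0^\infty k(\lambda_{s(v)})\,\frac{u_t}{u_{s(v)}}\,e^{-v}\,dv,
$$
where $s(v)$ is defined by $\int_t^{s(v)}u=v$.

The right side is bounded, so $w_t\to0$ and $k(\lambda_t)\to k_\infty$. Also $s(v)-t\le v/u_t$, which gives $e^{-Cv/u_t}\le u_t/u_{s(v)}\le1$. Dominated convergence yields $u_tw_t\to k_\infty$. As $u(m)\sim\kappa\alpha m$,
$$
\lim_{m\to\infty}m\,(1-\kappa\lambda(m))=\frac{k_\infty}{\kappa\alpha}. \tag{A.4}
$$
Thus $\hat h_t\to h_\infty$, and the growth rate $\phi'(\lambda_t)$ of $\hat M$ tends to $\beta-g(h_\infty)$.

In the critical regime, $h_\infty=h_\circ$. In both regimes, the hypothesis on $g''$ makes $\phi'$ differentiable at $1/\kappa$, with $\phi''(1/\kappa)=\kappa^3/g''(h_\infty)$. Then (A.4) gives
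$$
\hat M_t\big(\phi'(\lambda_t)-\phi'(1/\kappa)\big)\longrightarrow\frac{\kappa k_\infty}{\alpha|g''(h_\infty)|}.
$$
In the Gompertz regime, $\hat M$ grows exponentially, so $\phi'(\lambda_t)-\phi'(1/\kappa)$ is integrable in $t$. This proves (i). In the critical regime, $\phi'(1/\kappa)=0$, so the left side is $d\hat M_t/dt$. This proves (ii). ∎

### A.3 Consumption and Healthcare

*Proof of Theorem 3.3.* (i) Monotonicity follows from $mu'=\kappa\lambda u$ and $\lambda>0$. Since $u-c_0=\kappa\phi(\lambda)$, it remains to prove that $\kappa\lambda\to1$ when $\kappa>0$. Outside the plateau regime, this was shown in Section A.2.

In the plateau regime, $y$ is a decreasing function of $\lambda$ for $m>m^*$. Fix a small $\varepsilon>0$. For large $m$, (A.1) gives $y'\le-\alpha\varepsilon/2$ whenever $\lambda\in[\lambda_\circ,(1-\varepsilon)/\kappa]$. So $\lambda$ eventually leaves this interval upward and does not return.

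Similarly, for large $m$ we have $y'>0$ whenever $\kappa\lambda=1+\varepsilon$, so $\kappa\lambda$ can cross this level only downward. It cannot stay above the level forever. If it did, $u$ would grow at least like $m^{1+\varepsilon}$, whereas $u\le\rho+\kappa\alpha m$ by (2.2). Hence $\kappa\lambda\to1$.

(ii) Differentiate (A.1) at a critical point of $y$ where $\lambda\ne\lambda_\circ$. This gives
$$
my''=\alpha(\kappa\lambda-1).
$$
Consider an open interval on which $\lambda\ne\lambda_\circ$ and $\kappa\lambda<1$. There, every critical point of $y$ is a strict local maximum. If $y$ stays below its limit at the right endpoint, then $y'>0$ throughout, since otherwise $y$ would have an interior local minimum. Likewise, if $y$ stays below its limit at the left endpoint, then $y'<0$ throughout.

Outside the plateau regime, for $k_\infty>0$, we have $y<\phi(1/\kappa)=y(\infty)$. Thus $y'>0$, and $\lambda$ is strictly increasing. For $k_\infty<0$, the same argument applied to $-y$ gives $y'<0$. The case $k_\infty=0$ is explicit.

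In the plateau regime, $y<y(m^*)$ away from $m^*$. Hence $y'>0$ on $(0,m^*)$ and $y'<0$ on $(m^*,m_1)$, where $m_1\le\infty$ is the first point at which $\kappa\lambda=1$. So $\lambda$ is strictly increasing on $(0,m_1)$. If $m_1<\infty$, then $\kappa>0$ and $k_\infty/\kappa=m_1y'(m_1)\le0$. The hypotheses in (ii) exclude this.

(iii) If $\kappa<0$, then $u$ is positive and strictly decreasing on $(0,\infty)$, so it is not concave. In the plateau regime with $\kappa>0$, the function $u-c_0$ has a strict maximum at $m^*$ and a finite limit at infinity, so it is not concave either.

Outside the plateau regime, $u$ is linear if $k_\infty=0$. If $k_\infty<0$, then $mu'>u$, which is impossible for a positive concave function on $(0,\infty)$.

It remains to treat $k_\infty>0$ outside the plateau regime. We use the observation of Guasoni and Huang that the residual of the equation is convex along affine functions. Let
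$$
P(m,v,s)=v\,(v-c_0(m))-\min_{h\ge0}\{\kappa vh+sm(\beta-g(h))\}.
$$
The minimum equals $\kappa v\,\phi(sm/(\kappa v))$, so $P(m,u,u')=0$.

Fix $m_1>0$, and let $\ell(m)=sm+b$ be the tangent to $u$ at $m_1$. Then $s>\kappa\alpha$ because $y'>0$, and $b>0$ because $\kappa\lambda<1$. The function $\Theta(m)=P(m,\ell(m),s)$ is strictly convex. Indeed, its first term is a quadratic with leading coefficient $s(s-\kappa\alpha)>0$, and the minimum is concave in $m$. Differentiating $P(m,u,u')=0$ gives
$$
\Theta(m_1)=0,\qquad \Theta'(m_1)=m_1\phi'(\lambda(m_1))\,u''(m_1).
$$

Suppose that $u''(m_1)>0$. Then $\Theta>0$ on $(m_1,\infty)$, and $u>\ell$ just to the right of $m_1$. Since $u-\ell\to-\infty$, there is a first $m_2>m_1$ at which $u=\ell$, and $u'(m_2)\le s$. Hence
$$
\lambda(m_2)\le\frac{sm_2}{\kappa\ell(m_2)}<\frac1\kappa\le\lambda_\circ .
$$
As $\phi$ increases on this range, $\Theta(m_2)\le P(m_2,u(m_2),u'(m_2))=0$, a contradiction. Thus $u$ is concave. If it were affine on an interval, then $\Theta$ would vanish there, contrary to strict convexity. ∎

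## Appendix B. Verification

### B.1 A Deterministic Problem

A *plan* is a nonnegative, locally integrable function $h$ of time. Given a plan, define $M$ by (2.1), and set
$$
S_t=\exp\Big(-\int_0^t\big(c_0(M_s)+\kappa h_s\big)\,ds\Big).
$$

**Lemma B.1.** *Let $u$ be a solution of (3.2) that satisfies (3.3), and let $F=1/u$. For a plan $h$, put*
$$
\Delta_s=h_s+\lambda_u(M_s)(\beta-g(h_s))-\phi(\lambda_u(M_s))\ge0,\qquad R_t=\int_0^tS_sF(M_s)\Delta_s\,ds .
$$

(a) *For each $t\ge0$ there are constants $\varepsilon_T\ge0$, independent of the plan and tending to zero as $T\to\infty$, such that*
$$
\frac1\kappa\int_0^TS_s\,ds\le\frac1{1+\varepsilon_T}\Big(\frac{F(m)}\kappa-R_t\Big)\qquad\text{for }T>t. \tag{B.1}
$$

(b) *There is a plan with $h_t=H(\lambda_u(M_t))$. For this plan, $c_t=u(M_t)$ satisfies*
$$
S_t=F(m)\,c_te^{-\int_0^tc},\qquad \int_0^\infty c_t\,dt=\infty. \tag{B.2}
$$

*Consequently, $F(m)/\kappa=\max_h\kappa^{-1}\int_0^\infty S_t\,dt$, and there is at most one such $u$.*

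*Proof.* From (3.2) and $mF'=-\kappa\lambda_uF$, we obtain $\frac d{dt}\big(S_tF(M_t)\big)=-S_t-\kappa S_tF(M_t)\Delta_t$. Thus
$$
F(m)=\int_0^tS_s\,ds+S_tF(M_t)+\kappa R_t. \tag{B.3}
$$

(a) For $\kappa>0$, evaluate (B.3) at $T$ and use $R_T\ge R_t$. This gives (B.1) with $\varepsilon_T=0$.

For $\kappa<0$, the function $F$ is nondecreasing. Choose $\bar m\ge me^{\beta t}$ with $c_0(\bar m)\le0$, so that $S$ is nondecreasing while $M\ge\bar m$. Let $A=\int_t^TS$, and pick $t_1\in[t,T]$ with $S_{t_1}\le A/(T-t)$. Let $t_0$ be the last time in $[t,t_1]$ at which $M\le\bar m$. Then $S_{t_0}\le S_{t_1}$. Comparing (B.3) at $t$ and at $t_0$ gives
$$
S_tF(M_t)\le\int_t^{t_0}S+S_{t_0}F(M_{t_0})\le(1+\varepsilon_T)A,\qquad \varepsilon_T=\frac{F(\bar m)}{T-t}.
$$
By (B.3), it follows that $(1+\varepsilon_T)\int_0^TS\ge F(m)-\kappa R_t$. Dividing by $\kappa(1+\varepsilon_T)$ gives (B.1).

(b) The drift $m\phi'(\lambda_u(m))$ is continuous, at most $\beta m$, and nonnegative near zero by (3.3). Follow its monotone trajectory from $m$, stopping at the first zero of the drift if one is reached. This gives a global path $M$ that is bounded away from zero.

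Along this path $\Delta=0$, so $S_tF(M_t)=F(m)e^{-\int_0^tc}$. This is the first identity in (B.2), and it implies $\int_0^\infty S=F(m)(1-e^{-\int_0^\infty c})$. If $\kappa>0$, then $u$ is nondecreasing, so $c$ is bounded away from zero. If $\kappa<0$, then (B.1) gives $\int_0^\infty S\ge F(m)$. In both cases $\int_0^\infty c=\infty$. ∎

**Lemma B.2.** *Suppose that (3.1) fails. If $\kappa>0$, then $\sup_h\int_0^\infty S_t\,dt=\infty$. If $\kappa<0$, then $S_t$ has a positive lower bound that is independent of $t$ and of the plan.*

*Proof.* Let $\kappa>0$, so that $h_\circ<\infty$. Spend at a constant rate $h>h_\circ$ until time $T$, and at the rate $h_\circ$ afterwards. With $\eta=g(h)-\beta>0$, mortality equals $me^{-\eta T}$ after $T$.

If $\rho<0$ and $T$ is large, then $S$ increases after $T$, and its integral is infinite. If $\rho=0$, then $\kappa<g'(h_\circ)$, so we can choose $h$ with $\eta>\kappa(h-h_\circ)$. Then
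$$
\int_T^\infty S_t\,dt=\frac{S_T}{\kappa\alpha me^{-\eta T}}\ge\frac{e^{-\kappa\alpha m/\eta}}{\kappa\alpha m}\,e^{(\eta-\kappa(h-h_\circ))T},
$$
which tends to infinity with $T$.

Let $\kappa<0$, so that $\rho\le0$. By (2.2), there is $\lambda\ge0$ with $k(\lambda)\le0$. The definition of $\phi$ and the inequality $\dot M\le\beta M$ give
$$
\int_0^th\ge\phi(\lambda)t-\lambda\log\frac{M_t}m,\qquad \int_0^tM\ge\frac{M_t-m}\beta .
$$
Therefore
$$
\log S_t\ge-k(\lambda)t+|\kappa|\Big(\frac{\alpha(M_t-m)}\beta-\lambda\log\frac{M_t}m\Big).
$$
The right side is bounded below, uniformly in $t\ge0$ and $M_t>0$. ∎

### B.2 Time-Additive Utility

Write $\nu=\mu/\sigma$, and let $\mathcal E$ denote the stochastic exponential. For any policy, define
$$
L_t=\zeta^{(1-\gamma)N_t}e^{(1-\gamma)\alpha\int_0^tM},\qquad Z_t=L_t\,\mathcal E\Big(\frac{1-\gamma}\gamma\nu W\Big)_t,
$$
$$
Q_t=xL_t\,\mathcal E\Big(\int(\sigma\pi-\nu)\,dW\Big)_t\,e^{-\int_0^tc}.
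$$
The process $L$ is the stochastic exponential of $(\zeta^{1-\gamma}-1)(N-\int M)$, which is orthogonal to $W$. Since $M_t\le me^{\beta t}$, localization and Gronwall's inequality show that $Z$ is a positive martingale, square integrable on bounded intervals. Also, $Q_t+\int_0^tcQ$ is a nonnegative local martingale, and hence a supermartingale. Thus
$$
\mathbb E\int_0^\infty c_tQ_t\,dt\le x. \tag{B.4}
$$

Solving the wealth equation gives $\Xi_t=\zeta^{N_t}(Q_t/L_t)\,e^{rt-\int_0^th}/\mathcal E(-\nu W)_t$. Raising this to the power $1-\gamma$ yields
$$
\Xi_t^{1-\gamma}=Q_t^{1-\gamma}Z_t^\gamma\exp\Big((1-\gamma)\int_0^t(\tilde r-h_s-\alpha M_s)\,ds\Big). \tag{B.5}
$$
With $S$ defined path by path, it follows that
$$
e^{-\delta t}U(c_t\Xi_t)=U(c_tQ_t)\,(Z_tS_t)^\gamma .
$$

If $\pi=\hat\pi$, then $Q_t=xZ_te^{-\int_0^tc}$. If moreover $c$ and $h$ are deterministic, then
$$
J=U(x)\int_0^\infty\big(c_te^{-\int_0^tc}\big)^{1-\gamma}S_t^\gamma\,dt. \tag{B.6}
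$$

For a general policy and any $\eta>0$, concavity of $U$ gives
$$
U(cQ)(ZS)^\gamma\le\eta\,cQ+\frac{\eta^{-\kappa}}\kappa\,ZS,
$$
with equality exactly when $cQ=\eta^{-1/\gamma}ZS$. Integrating and using (B.4),
$$
J\le\eta x+\frac{\eta^{-\kappa}}\kappa\,\mathbb E\int_0^\infty Z_tS_t\,dt. \tag{B.7}
$$

*Proof of Theorem 3.1.* (i) If $\kappa<0$, then Lemma B.2 makes the expectation in (B.7) infinite, so $J=-\infty$ for every policy.

If $\kappa>0$, take a plan $h$ and a horizon $T$, and let $K=2\int_0^TS$. Choose $\pi=\hat\pi$ and
$$
c_t=\frac{S_t}{K-\int_0^tS}\,\mathbf 1_{\{t\le T\}}. \tag{B.8}
$$
Then $c_te^{-\int_0^tc}=S_t/K$ on $[0,T]$, and (B.6) gives $J=U(x)K^\gamma/2$. By Lemma B.2, $K$ can be made arbitrarily large.

(ii) Lemmas A.1 and B.1 give existence and uniqueness of $u^*$. Let $F=1/u^*$. By (B.2) and (B.6), the policy (3.4) achieves $J=U(x)F(m)^\gamma$.

Now take any policy. Since $Z$ is a martingale,
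$$
\mathbb E\int_0^TZ_sS_s\,ds=\mathbb E\Big[Z_T\int_0^TS_s\,ds\Big].
$$
Apply (B.1) path by path and let $T\to\infty$. For every $t$, this gives
$$
\frac1\kappa\,\mathbb E\int_0^\infty Z_sS_s\,ds\le\frac{F(m)}\kappa-\mathbb E[Z_tR_t].
$$
With $\eta=(F(m)/x)^\gamma$, inequality (B.7) becomes
$$
J\le U(x)F(m)^\gamma-\eta^{-\kappa}\,\mathbb E[Z_tR_t].
$$
This proves the formula for $V$ and the optimality of (3.4).

If a policy is optimal, then $R\equiv0$. Hence $h=H(\lambda^*(M))$ almost everywhere, so $M=\hat M$ and $h=\hat h$. Equality must also hold in the concavity inequality. By (B.2), this means that
$$
c_tQ_t=xZ_t\,\hat c_te^{-\int_0^t\hat c}\quad\text{almost everywhere},
$$
so (B.4) is an equality. The supermartingale property gives
$$
Q_t\ge\mathbb E\Big[\int_t^\infty cQ\,\Big|\,\mathcal F_t\Big]=xZ_te^{-\int_0^t\hat c},\qquad \mathbb EQ_t\le x-\mathbb E\int_0^tcQ=xe^{-\int_0^t\hat c}.
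$$
Therefore $Q_t=xZ_te^{-\int_0^t\hat c}$, and $c=\hat c$. Comparing the Brownian exponentials in $Q$ and $Z$ gives $\pi=\hat\pi$.

(iii) The claim is trivial if $\lambda_\circ=\infty$. Otherwise, any solution satisfies $u\le\rho+\kappa\alpha m$, with equality exactly where $\lambda_u=\lambda_\circ$. At such a point $u'=\kappa\alpha$, and hence
$$
\kappa\lambda_\circ=\frac{\kappa\alpha m}{\rho+\kappa\alpha m}<1,
$$
contrary to the hypothesis. By continuity, either $\lambda_u<\lambda_\circ$ everywhere or $\lambda_u>\lambda_\circ$ everywhere.

In the second case $\kappa\lambda_u>1$, so $u(m)/m$ is strictly increasing. Its limit is at most $\kappa\alpha$, whence $k(\lambda_u)=u-\kappa\alpha m<0$. Since $k(\lambda_\circ)=\rho>0$, we have $\lambda_u\ge\lambda_\circ+\varepsilon$ for some $\varepsilon>0$. Then $u$ grows at least like $m^{1+\kappa\varepsilon}$, which contradicts $u\le\rho+\kappa\alpha m$. ∎

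### B.3 Recursive Utility

*Proof of Theorem 4.1.* Appendix A and Section B.1 apply with the new constants. The definitions of $Z$ and $Q$, and the identity (B.5), are unchanged.

*Upper bound.* Assume (3.1). For any policy, set
$$
Y_t=e^{-\delta\theta t}\,U(\Xi_t)\,u^*(M_t)^{-\theta/\psi}.
$$
By Itô's formula, the drift of (4.1) is $(1-\gamma)Y_t$ times
$$
-\frac\delta p-\alpha M+\Big[r+\mu\pi-\frac\gamma2\sigma^2\pi^2\Big]+\Big[\frac{c^p(u^*)^{1/\psi}}p-c\Big]-\big[h+\lambda^*(\beta-g(h))\big].
$$
The first two brackets are at most $\tilde r$ and $u^*/\kappa$, respectively, and the third is at least $\phi(\lambda^*)$. The expression is therefore at most $(u^*-c_0-\kappa\phi(\lambda^*))/\kappa=0$. So (4.1) is a local supermartingale.

If $\gamma<1$, this process is nonnegative. If $\gamma>1$, then $\theta<0$, $u^*$ is increasing, and $M_t\le me^{\beta t}$. On $[0,T]$, the process $|Y|$ is then bounded by a multiple of the integrable variable $\sup_{s\le T}\Xi_s^{1-\gamma}$. In both cases, Fatou's lemma shows that $Y$ is a supersolution. Recursive utility is thus at most $Y_0=U(x)u^*(m)^{-\theta/\psi}$.

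*Lower bound.* Take $\pi=\hat\pi$ and deterministic $c$ and $h$, with $c>0$ on $[0,T]$. By (B.5), $\Xi^{1-\gamma}$ is $Z$ times a continuous deterministic function. The policy is therefore admissible, by Doob's inequality. Moreover, $\bar C_t=(\mathbb E[(c_t\Xi_t)^{1-\gamma}])^{1/(1-\gamma)}$ satisfies
$$
e^{-\delta t}\bar C_t^p=x^p\big(c_te^{-\int_0^tc}\big)^pS_t^{1/\psi},\qquad t\le T.
$$

Let $Y$ be any supersolution, and let $v(t)=\mathbb EY_t$, which is nonincreasing. Since $1/\theta\notin(0,1)$, the map $(a,b)\mapsto a^{1/\theta}b^{1-1/\theta}$ is convex on $(0,\infty)^2$. Jensen's inequality and the supermartingale property of (4.1) give
$$
-v'(t)\ge e^{-\delta t}\,\frac{\bar C_t^p}p\,\big((1-\gamma)v(t)\big)^{1-1/\theta}\quad\text{for almost every }t\le T.
$$
The positive, nonincreasing function $f=((1-\gamma)v)^{1/\theta}$ then satisfies $-f'\ge e^{-\delta t}\bar C_t^p$ almost everywhere. Hence
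$$
\big((1-\gamma)Y_0\big)^{1/\theta}\ge x^p\int_0^T\big(c_te^{-\int_0^tc}\big)^pS_t^{1/\psi}\,dt. \tag{B.9}
$$
The left side is an increasing function of $Y_0$.

Under (3.1), apply (B.9) to the policy (3.4). By (B.2), the right side tends to $x^pu^*(m)^{-1/\psi}$ as $T\to\infty$, which matches the upper bound.

If (3.1) fails, apply (B.9) to the policy (B.8). The right side equals $x^pK^{1/\psi}/2$, which is unbounded by Lemma B.2. The supremum of recursive utility is then $\sup U$. ∎
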